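Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A SHORT PROOF OF THE BUDAK–BERKOVICH CRITERION FOR THE APPROXIMATION OF EXTREMAL PROBLEMS

This note proves the criterion for convergence of optimal values announced by B. M. Budak and E. M. Berkovich ([1], Theorem 1). Sufficiency is reduced to one closed chain of inequalities that uses each hypothesis once, and necessity to a choice of constant mappings. The optimal values are first taken to be finite; Remark 1 treats the value $-\infty$. We also obtain the regularization theorems of [1] without the criterion, the two lemmas of that note, or its conditions A.3–A.5. The ingredients are classical ([2]–[5]). The saving in the proof of the criterion is one of arrangement, and I have not established that it is strictly simpler than every published proof (see Remark 3).

Consider a real functional $I$ on a set $E$ and a nonempty set $\Delta\subset E$. For nonempty $S\subset E$ write $I_S^*=\inf_S I$, and put $I^*=I^*_\Delta$. For $n=1,2,\dots$ let $I_n$ be a real functional on a set $E_n$, let $\Delta_n\subset E_n$, and put $I_n^*=\inf_{\Delta_n}I_n$. Unmarked limits are taken as $n\to\infty$.

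**Definition 1.** The problems $(I_n,\Delta_n)$ *approximate* $(I,\Delta)$ *with respect to the functional* if every $\Delta_n$ is nonempty and $I_n^*\to I^*$.

Fix a subset $\mathfrak A$ of a first countable space and a point $\theta\in\overline{\mathfrak A}$. Limits as $\alpha\to\theta$ are taken along the intersections of $\mathfrak A$ with neighbourhoods of $\theta$. The symbols $\Delta^{+\alpha}$, $\Delta^{-\alpha}$, $\widetilde\Delta^\alpha$ denote families of nonempty subsets of $E$ indexed by $\alpha\in\mathfrak A$. Until Remark 1, none of $I^*$, $I_n^*$, $I^*_{\widetilde\Delta^\alpha}$ equals $-\infty$. For the last two, the differences in A.1 and A.2 below already presuppose this.

**Definition 2.** The problem $(I,\Delta)$ is *$\Delta$-stable* for the families $\Delta^{\pm\alpha}$ if

$$\limsup_{\alpha\to\theta}I^*_{\Delta^{-\alpha}}\le I^*\le\liminf_{\alpha\to\theta}I^*_{\Delta^{+\alpha}}.\tag{1}$$

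**Theorem 1** ([1]). *Approximation with respect to the functional is equivalent to the existence of families $\Delta^{+\alpha}$, $\Delta^{-\alpha}$, $\widetilde\Delta^\alpha$ with the following four properties.*

**A.1.** *There are numbers $\varepsilon_{n0}>0$ and mappings $P_n:E_n\to E$ such that, whenever $u_n\in\Delta_n$ and $I_n(u_n)-I_n^*<\varepsilon_{n0}$ for all $n$,*

$$P_nu_n\in\Delta^{+\alpha_n}\ \text{ for some }\alpha_n\to\theta,\qquad \limsup\{I(P_nu_n)-I_n(u_n)\}\le0.$$

**A.2.** *There are a number $\varepsilon_0>0$ and mappings $Q_{n\alpha}:E\to E_n$ such that, whenever $\alpha\in\mathfrak A$, $u\in\widetilde\Delta^\alpha$ and $I(u)-I^*_{\widetilde\Delta^\alpha}<\varepsilon_0$,*

$$Q_{n\alpha}u\in\Delta_n\ \text{ for all }n,\qquad \limsup\{I_n(Q_{n\alpha}u)-I(u)\}\le0.$$

**A.3.** *To each $\alpha\in\mathfrak A$ there corresponds a sequence $\alpha_m\in\mathfrak A$ with $\limsup_{m\to\infty}I^*_{\widetilde\Delta^{\alpha_m}}\le I^*_{\Delta^{-\alpha}}$.*

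**A.4.** *The stability inequalities (1) hold.*

**Proof.** *Sufficiency.* For each $\alpha$, the elements $u$ admitted in A.2 form a nonempty set on which $I$ has infimum $I^*_{\widetilde\Delta^\alpha}$. For any such $u$ we have $Q_{n\alpha}u\in\Delta_n$, so $\Delta_n\ne\emptyset$ and

$$\limsup I_n^*\le\limsup I_n(Q_{n\alpha}u)\le I(u).\tag{2}$$

Choose $z_n\in\Delta_n$ with $I_n(z_n)-I_n^*<\min(\varepsilon_{n0},1/n)$, and let $\alpha_n\to\theta$ be the indices that A.1 gives for this sequence. Then

$$
\begin{aligned}
I^*&\le\liminf I^*_{\Delta^{+\alpha_n}}&&\text{by the right half of (1)}\\
&\le\liminf I(P_nz_n)\le\liminf I_n(z_n)&&\text{by A.1}\\
&=\liminf I_n^*\le\limsup I_n^*&&\text{by the choice of }z_n\\
&\le\inf_\alpha I^*_{\widetilde\Delta^\alpha}&&\text{by (2), taking the infimum over }u,\alpha\\
&\le\inf_\alpha I^*_{\Delta^{-\alpha}}&&\text{by A.3}\\
&\le I^*&&\text{by the left half of (1).}
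\end{aligned}
$$

The two ends coincide, so $I_n^*\to I^*$.

*Necessity.* Take every set of the three families equal to $\Delta$, so that A.3 and A.4 hold with equality. Take $\varepsilon_{n0}=\varepsilon_0=1$ and any sequence $\alpha_n\to\theta$ in $\mathfrak A$; one exists by first countability. Choose $w_n\in\Delta$ and $z_n\in\Delta_n$ with $I(w_n)-I^*<1/n$ and $I_n(z_n)-I_n^*<1/n$, and put $P_n\equiv w_n$, $Q_{n\alpha}\equiv z_n$. For all $u_n\in\Delta_n$ and $u\in\Delta$, both $I(w_n)-I_n(u_n)$ and $I_n(z_n)-I(u)$ are at most $|I_n^*-I^*|+1/n$, which tends to zero. This gives A.1 and A.2. ∎

We turn to the set $\Delta^*$ of minimizers of $I$ on $\Delta$. Give $E$ a topology. A *cluster point* of a sequence is a point each of whose neighbourhoods contains terms of arbitrarily large index. Let $\Omega$ and $\Omega_n$ be real functionals on $E$ and $E_n$, and let $\Delta^*_\Omega$ be the set of minimizers of $\Omega$ on $\Delta^*$. Given positive numbers $\chi_n\to0$ and $\eta_n\to0$, suppose that $v_n\in\Delta_n$ satisfies

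$$I_n(v_n)+\chi_n\Omega_n(v_n)<\inf_{\Delta_n}(I_n+\chi_n\Omega_n)+\eta_n,$$

and put $x_n=P_nv_n$. The conditions below keep the numbers they have in [1]. There A.6 and A.9 are imposed on classes of sequences containing $\{v_n\}$, whereas we need them for $\{v_n\}$ only.\*

**Theorem 2** (Theorems 2–4 of [1], without A.3–A.5). *Assume A.1, A.2 and the following.*

**A.6.** $\liminf\chi_n\Omega_n(v_n)\ge0$.

**A.7.** $I_n(v_n)-I_n^*<\varepsilon_{n0}$ *for all $n$.*

**A.8.** *Every sequence in $E$ on which $\Omega$ is bounded above has a cluster point.*

**A.9.** $\limsup\Omega(x_n)\le\limsup\Omega_n(v_n)$.

**A.10.** *There are $\alpha_0\in\mathfrak A$ and $u^*\in\widetilde\Delta^{\alpha_0}\cap\Delta^*$ with $I(u^*)-I^*_{\widetilde\Delta^{\alpha_0}}<\varepsilon_0$ such that the points $q_n=Q_{n\alpha_0}u^*$ satisfy*

$$\limsup\Omega_n(q_n)\le\Omega(u^*),\qquad r_n:=\frac{I_n(q_n)-I_n^*+\eta_n}{\chi_n}\to0.$$

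**A.11.** *$I$ is lower semicontinuous.*

**A.12.** *If $\alpha_n\to\theta$ and $y_n\in\Delta^{+\alpha_n}$, all cluster points of $\{y_n\}$ lie in $\overline\Delta$.*

**A.13.** *$\Delta$ is closed.*

*Then:*

(a) *The sequence $\{x_n\}$ has cluster points, and all of them lie in $\Delta^*$.*

(b) *If also $\Omega:E\to\mathbb R$ is lower semicontinuous at each point of $\Delta^*$, and $u^*\in\Delta^*_\Omega$, then all of them lie in $\Delta^*_\Omega$.*

(c) *If, under the assumptions of* (b), *$\Delta^*_\Omega=\{u^*\}$, then $x_n\to u^*$ and $\Omega(x_n)\to\Omega(u^*)$.*

**Proof.** By A.2, $q_n\in\Delta_n$ and $\limsup I_n(q_n)\le I^*$. Following A. N. Tikhonov ([4]), we compare $v_n$ with $q_n$:

$$I_n(v_n)+\chi_n\Omega_n(v_n)<I_n(q_n)+\chi_n\Omega_n(q_n)+\eta_n.\tag{3}$$

The numbers $\Omega_n(q_n)$ are bounded above, so (3) and A.6 give $\limsup I_n(v_n)\le I^*$. Since $I_n(v_n)\ge I_n^*$, (3) also gives $\Omega_n(v_n)<\Omega_n(q_n)+r_n$. Applying A.1 (permitted by A.7) to the first estimate, and A.9 and A.10 to the second, we obtain

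$$\limsup I(x_n)\le I^*,\qquad\limsup\Omega(x_n)\le\Omega(u^*).\tag{4}$$

By (4) and A.8, every subsequence of $\{x_n\}$ has a cluster point. Any cluster point $x$ lies in $\Delta$ by A.1, A.12 and A.13, and satisfies $I(x)\le I^*$ by (4) and A.11. This proves (a). In case (b), semicontinuity and (4) also give $\Omega(x)\le\Omega(u^*)$, so $x\in\Delta^*_\Omega$.

In case (c), a subsequence lying outside an open neighbourhood of $u^*$ would have a cluster point other than $u^*$, contrary to (b). Hence $x_n\to u^*$. Semicontinuity gives $\liminf\Omega(x_n)\ge\Omega(u^*)$, and (4) completes the proof. ∎

**Remark 1.** Theorem 1 extends to infinite infima if, when $\inf f=-\infty$, the inequality "$f(x)-\inf f<\varepsilon$" is given its customary meaning $f(x)<-1/\varepsilon$. The proof of sufficiency is unchanged. Indeed, $I_n(z_n)<-n$ whenever $I_n^*=-\infty$, so we still have $\liminf I_n(z_n)=\liminf I_n^*$.

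For necessity, if $I^*$ is finite, then so is $I_n^*$ for large $n$, and the same argument applies. If $I^*=-\infty$, then $I_n(z_n)\to-\infty$, which gives A.2. For A.1, let $P_nu$ be any point of $\Delta$ with $I(P_nu)\le I_n(u)$.

**Remark 2.** None of the five hypotheses used in the chain can be omitted. Take $E=\mathbb R$, $I(u)=u$, $\Delta=\{0\}$, $E_n=\Delta_n=\{c\}$ and $I_n(c)=c$, with the constant families $\Delta^{+\alpha}=\{p\}$, $\widetilde\Delta^\alpha=\{t\}$, $\Delta^{-\alpha}=\{s\}$. In the order in which they were used, the hypotheses become

$$0\le p\le c\le t\le s\le0.$$

Deleting either of the first two inequalities allows $c=-1$, and deleting any one of the last three allows $c=1$. In each case approximation fails. Thus every proof of sufficiency must use all five, and the one above uses each exactly once.

**Remark 3.** The note [1] contains no proofs, and I have not been able to consult its authors' longer papers [2]. Testing the mappings on almost minimizing elements, and taking constant mappings for the converse, are devices that I recall from F. P. Vasil'ev's treatment of criteria of this type ([3]). They are not new here. The closest argument that I could examine is that of H. Schumacher and M. Wardetzky ([5], Lemma 2.5). For each $n$ it runs minimizing sequences through both problems, under error bounds that are uniform on the sets considered, and it involves neither perturbed constraints nor a converse. The sufficiency proof above selects only one point from each $\Delta_n$ and needs no subsequences or diagonal choice of $\alpha$ and $n$. It is a compression of the classical method rather than a different method.

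---

\* I have worked from a machine translation of [1] and corrected evident misprints in A.8 and A.10. Relative countable compactness is understood as in A.8 above, which in $T_1$ spaces is equivalent to the formulation of [1] by infinite subsets. The translation defines $\Delta^*_\Omega$ using the infimum of $\Omega$ over $\Delta$ rather than $\Delta^*$; the proof of Theorem 2 is valid with either definition.

## CITED LITERATURE

[1] B. M. Budak, E. M. Berkovich, Dokl. Akad. Nauk SSSR, **192**, No. 5, 959–962 (1970).

[2] B. M. Budak, E. M. Berkovich, Zh. Vychisl. Mat. Mat. Fiz., **11**, No. 3, 580–596; No. 4, 870–884 (1971).

[3] F. P. Vasil'ev, *Methods for Solving Extremal Problems* (in Russian), Nauka, Moscow (1981).

[4] A. N. Tikhonov, Dokl. Akad. Nauk SSSR, **162**, No. 4 (1965); Zh. Vychisl. Mat. Mat. Fiz., **6**, No. 4 (1966).

[5] H. Schumacher, M. Wardetzky, *Variational Convergence of Discrete Minimal Surfaces*, arXiv:1605.05285.
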